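# Converge or Compute: Player Domination in Multi-Target Adversarial Training Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is trained against several adversaries at once, one of them may control every update. Wang et al. named this *player domination*, gave conditions on the budgets that cause it for a linear SVM, and proposed AdaptiveBudget to prevent it. We ask whether domination can be predicted from the data and the budgets. The answer depends on the player. For the $\ell_1$- and $\ell_\infty$-players the question is decidable. For the $\ell_2$-player it is undecidable, even on one fixed finite dataset where the only input is a rational budget. It remains undecidable under AdaptiveBudget. On the same dataset, convergence of training is undecidable even when domination is guaranteed. The model is linear and every training step is a convex problem with a unique solution, yet the sequence of solutions simulates a universal computer.

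## 1. Introduction

Adversarial training [2] alternates between attacking a model and fitting it to the attacked data. To defend against several threat models, MAX [3] and MSD [4] train on the strongest attack they find in a union of $\ell_1$, $\ell_2$ and $\ell_\infty$ balls.

Wang et al. [1] regard the three adversaries as players in a bargaining game. For a soft SVM on a particular distribution, they give inequalities on the budgets under which the $\ell_\infty$-player wins every round, and they show that weights then change sign from round to round. Their simulations suggest the same picture for the other two players.

This raises a basic question. *Given the data and the budgets, can one tell whether a player will dominate, and does it matter which player it is?* The $\ell_2$-player looks like the easiest case, because its attack is a fixed multiple of the weight vector. Indeed, for isotropic Gaussian classes or the exponential loss, a symmetry limits it to oscillations of period two.

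In this paper, we show that under the hinge loss the $\ell_2$-player can drive an arbitrary computation. We construct a single dataset on which the budget encodes a program, and each round of training executes one step of a universal recurrent network. Hence no algorithm can predict domination, predict convergence, or decide whether AdaptiveBudget will end the domination. To our knowledge, these are the first undecidability results for adversarial training of a linear classifier.

## 2. Related work

**Dynamics of adversarial training.** Besides [1], the closest work is that of Balcan et al. [6]. They prove that alternating best responses can fail to converge for a regularized SVM under $\ell_\infty$ attacks, again through sign changes. Charles et al. [7] show that a worst-case empirical risk minimizer can need exponentially many rounds. Croce and Hein [5] measure how often each threat model wins during MAX and MSD training. These works do not consider whether the outcome is decidable.

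**Complexity of learning dynamics.** The procedure we study is a form of repeated risk minimization [8]. Anagnostides et al. [9] prove that finding its stable points is PPAD-complete when the distribution shift is part of the input. Here the shift is prescribed by the attack, and we ask about the trajectory. Chatziafratis et al. [10] simulate polynomial-space computations by online gradient descent on a designed stream of examples. Andrade et al. [11] show that replicator dynamics in matrix games is Turing complete. Our learner sees the same full dataset in every round, and its only memory is one translation vector.

We borrow the universal network from Siegelmann and Sontag [12] and the exact penalty bound from Hoffman [15]. The energy argument for period two is due to Goles and Olivos [13]; see also Poljak and Turzík [14].

## 3. Preliminaries

### 3.1. Problem formulation

A dataset is a finite list of vectors $z_i=y_ix_i\in\mathbb Q^d$ with positive rational weights $\pi_i$. By repeating the examples $(z_i,+1)$ and $(-z_i,-1)$, one may regard it as an unweighted balanced sample. Write $a^+=\max(a,0)$, coordinatewise for vectors, and $\|\cdot\|$ for the Euclidean norm. Perturbing each $x_i$ by $-y_iu$ gives the loss

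$$\Phi_u(w)=\sum_i\pi_i\big(1-\langle z_i-u,w\rangle\big)^+ .$$

Against a unit vector $w$, the optimal attacks with budgets $\epsilon_1,\epsilon_2,\epsilon_\infty$ are

$$u_1=\epsilon_1\operatorname{sign}(w_k)\mathbf e_k,\qquad u_2=\epsilon_2w,\qquad u_\infty=\epsilon_\infty\operatorname{sign}(w).$$

Here $k$ is the first index maximizing $|w_k|$, $\mathbf e_k$ is the standard basis vector, and $\operatorname{sign}(0)=0$. Attack $p$ lowers every margin by its *strength* $\rho_p=\langle u_p,w\rangle$:

$$\rho_1=\epsilon_1\|w\|_\infty,\qquad\rho_2=\epsilon_2,\qquad\rho_\infty=\epsilon_\infty\|w\|_1 .$$

Thus the strongest attack maximizes the loss on all examples at once. Following [1, Section 4.1], MAX trains as follows.

0. Let $w^0$ minimize $\Phi_0$ on the unit sphere.
1. The player with the greatest strength at $w^t$ *wins* round $t$, with ties broken in a fixed order. Let $u^t$ be its attack.
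2. Let $w^{t+1}$ minimize $\Phi_{u^t}$ on the unit sphere, and return to Step 1.

We call a minimization *regular* if $\Phi_u$ has a unique minimizer on the unit ball and that minimizer has norm one. A regular step is therefore a convex problem with no ambiguity. The *robust loss* is the maximum of $\Phi_u(w)$ over $u$ in the union of the three balls.

### 3.2. Player domination

**Definition 1** ([1])**.** A player *dominates* if it wins every round.

Throughout, we fix a machine $\mathcal U$ whose halting problem on binary inputs $\omega$ is undecidable.

## 4. Domination and convergence analysis

We first record two elementary cases in which training is well behaved, and then state the main result. All proofs are in the appendices.

### 4.1. Finite attack sets and symmetric losses

**Proposition 2.** *Let the budgets be rational and let $p\in\{1,\infty\}$. Assume the minimizations are regular as long as the $\ell_p$-player keeps winning. Then it is decidable whether this player dominates. If it does, $(w^t)$ is eventually periodic and its convergence is decidable.*

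**Proposition 3.** *Replace $\Phi_u(w)$ by a loss that, on the unit sphere, is a strictly increasing function of $G(w)+\langle u,w\rangle$, with $G$ continuous. Assume its minimizer on the sphere is unique whenever $\|u\|=\epsilon_2$. If the $\ell_2$-player dominates, then $\|w^{t+2}-w^t\|\to0$.*

**Remark 1.** The exponential loss has this form on every dataset, with $G(w)=\log\sum_i\pi_ie^{-\langle z_i,w\rangle}$. So does the population hinge loss when $yx\sim\mathcal N(\mu,I)$, with $G(w)=-\langle\mu,w\rangle$.

### 4.2. The $\ell_2$-player is computationally universal

**Theorem 4.** *There are a dimension $d$, a dataset $\mathcal D$ in $\mathbb Q^d$, and a computable map $\omega\mapsto\epsilon(\omega)\in\mathbb Q_{>0}$ with the following properties. Run MAX on $\mathcal D$ with $\epsilon_2=\epsilon(\omega)$ and $\epsilon_\infty=\epsilon_2/(2d)$.*

*(a) If $\epsilon_1=3\epsilon_2/2$, the $\ell_2$-player dominates if and only if $\mathcal U$ does not halt on $\omega$.*

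*(b) If $\epsilon_1=\epsilon_2/2$, the $\ell_2$-player dominates, and the robust loss has a minimizer $w^*$ on the unit ball such that the following holds. If $\mathcal U$ halts on $\omega$, then $w^t\to w^*$. Otherwise $(w^t)$ does not converge, and $\|w^t-w^*\|>1$ for all $t$.*

*In both cases all minimizations are regular as long as the $\ell_2$-player keeps winning. In particular, domination and convergence on $\mathcal D$ are undecidable.*

**Remark 2.** Theorem 1 of [1] gives a sufficient condition for domination in terms of the budgets. By part (a), no computable condition is both necessary and sufficient, even for one dataset. There is also no computable bound, in terms of the budget, on how long a player can keep winning before it first loses.

**Remark 3.** The construction escapes Proposition 3 through the kink of the hinge. One heavy example is held at attacked margin exactly one, and its Lagrange multiplier changes from round to round. This permits a clock of period three. The clock uses only part of the unit norm, and the rest goes to a nonnegative register. The optimal content of that register is proportional to $(Wa)^+$, where $a$ is the content of the previous register and $W$ is a matrix of our choice.

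**Remark 4.** In [1] the $\ell_1$ attack is taken to be $\epsilon_1w/\|w\|_1$, which is in general weaker than $u_1$. Theorem 4 also holds with that choice.

## 5. Domination under AdaptiveBudget

In each round, AdaptiveBudget [1, Algorithm 2] computes the attacks $u_p$ at the nominal budgets and a subgradient $g_p$ of $\Phi_{u_p}$ at $w^t$. It then performs the MAX step with the budgets

$$\hat\epsilon_p=\epsilon_p\,\frac{\|g_p\|}{\operatorname{median}\big(\|g_1\|,\|g_2\|,\|g_\infty\|\big)} .$$

We consider the version with Euclidean gradient norms.

**Theorem 5.** *The dataset $\mathcal D$ can be chosen so that Theorem 4(a) also holds for MAX with AdaptiveBudget, for every choice of subgradients.*

The reason is that the player with the largest loss can have the median gradient norm, and then its budget is never adjusted. So AdaptiveBudget does not always prevent domination, and no algorithm can determine when it does.

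## 6. Conclusion

We showed that the three standard adversaries differ in kind. Domination by the $\ell_1$- or $\ell_\infty$-player is decidable, while the $\ell_2$-player can make a linear SVM perform universal computation. The robust loss is convex, so the difficulty comes from alternating best responses.

These are worst-case results. They use a designed dataset and exact minimization, and they make no claim about typical data or finite-precision training. We leave open whether they extend to the logistic loss or to AVG [3].

## A. Additional lemmas and the construction

For a binary word $\omega$, let $\kappa(\omega)=\sum_i(2\omega_i+1)4^{-i}\in[0,1)$. The first lemma is a homogeneous form of the simulation in [12].

**Lemma 6.** *There are $V\in\mathbb Q^{n\times2}$ with last row zero, $W\in\mathbb Q^{n\times n}$, and an integer $B$ with the following property. Put*

$$a^0=(1,\kappa(\omega)),\qquad a^1=(Va^0)^+,\qquad a^{t+1}=(Wa^t)^+\quad(t\ge1).$$

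*Then $1\le\|a^t\|\le B$ for all $t$ and $\omega$. If $\mathcal U$ does not halt on $\omega$, then $a^t_n=0$ for all $t\ge1$. If it halts, then $a^t_n$ is $0$ up to some time and $1$ afterwards.*

The second lemma turns a convex program into a dataset, and gives a certificate for each training step.

**Lemma 7.** *Let $\mathcal C\subset\mathbb R^d$ be a rational polyhedral cone, let $z\in\mathbb Q^d$, and let $C>1$ be rational. Let $\psi$ be a finite sum of positive parts of rational linear functions. There is a dataset, consisting of $z$ with any rational weight $\Pi\ge C$ and further weighted points independent of $\Pi$, with the following property.*

*Let $\|u\|\le C$ and $M(w)=\langle z-u,w\rangle$. Suppose $w'\in\mathcal C$ satisfies $\|w'\|=M(w')=1$, and that for some $c\in(1/C,C)$ and $\lambda>0$,*

$$\psi(w)-cM(w)+\lambda\langle w',w\rangle\ge0\quad\text{on }\mathcal C,\text{ with equality at }w'.\tag{1}$$

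*Then $w'$ is the unique minimizer of $\Phi_u$ on the unit ball. The same holds for $\lambda=0$ if equality in (1) occurs only at multiples of $w'$.*

**Parameters.** We fix a small rational $\eta>0$, then a large integer $N\ge1/\eta$, and finally $\Pi$. None of them depends on $\omega$. Constants in $O(\cdot)$ depend only on $V,W,B$.

**The space.** Take a vector space with the following basis:

- a start vector $s$ and clock vectors $v_0,v_1,v_2,v_3$;
- register vectors $e_{j,k}$, with $k\le2$ for $j=0$ and $k\le n$ for $j=1,2,3$;
- halting vectors $h$ and $q$.

Write $w_b$ for the coefficient of the basis vector $b$ in $w$. Phases follow one another in the order $0\to1\to2\to3\to1$. Put $W_0=V$ and $W_1=W_2=W_3=W$. Let $A$ be the symmetric bilinear form that vanishes on all pairs of basis vectors except as follows.

- On distinct members of $\{s,v_0,v_1,v_2,v_3,h\}$ it equals $6$, except that $A(s,v_0)=3$ and $A(v_1,v_2)=A(v_2,v_3)=0$.
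- $A(e_{j,k},e_{i,l})=-\eta\,(W_i)_{kl}$ whenever $i\to j$.
- $A(s,e_{0,2})=-\eta$ and $A(e_{1,n},v_0)=A(e_{1,n},v_2)=8B$.

For large $N$, an inner product is defined by

$$\langle w,w'\rangle=\sum_bw_bw'_b+A(w,w')/N .$$

All basis vectors have norm one, and $q$ is orthogonal to the others.

We embed this space isometrically in $\mathbb R^d$ with rational coordinates. Send $h$ and $q$ to the first two standard basis vectors. Their orthogonal complement has a rational orthogonal basis. Every positive rational is a sum of four rational squares, so each vector of that basis can be placed in four coordinates of its own. Finally, replace each such coordinate $x$ by the four coordinates $(x,x,x,x)/2$.

The dimension $d$ does not depend on $\eta$ or $N$. Every unit vector of the embedded space has modulus at most $1/2$ in all coordinates after the second.

**The dataset.** Define linear functions $m$ and $f$ by

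| | $s$ | $v_0$ | $v_1$ | $v_2$ | $v_3$ | $h$ | $q$ | $e_{0,1}$ | $e_{0,2}$ | other $e_{j,k}$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $m$ | $1$ | $5$ | $5$ | $2$ | $2$ | $0$ | $N^2$ | $\eta/(4N)$ | $-\eta$ | $0$ |
| $f$ | $1/4$ | $5$ | $3$ | $4$ | $1$ | $1$ | $3N^2$ | $0$ | $0$ | $0$ |

Extend all linear functions by zero on the orthogonal complement of the embedded space, and define $z$ by $\langle z,\cdot\rangle=m$. Let $\mathcal C$ consist of the vectors of the embedded space with nonnegative coefficients and $w_{e_{j,k}}\le3w_{v_j}$ for all $j,k$. Let

$$\psi(w)=f(w)^++30\Big(N^2w_q-\tfrac72w_h\Big)^++N^2\Big(N^2w_q-\big(N+\tfrac12\big)w_h\Big)^+ .$$

The dataset $\mathcal D$ is given by Lemma 7 with $C=2N^2$. The budget is

$$\epsilon=\epsilon(\omega)=N+\kappa(\omega)/4,\qquad\text{and we put }\nu=\epsilon/N=1+O(\eta).$$

For the attack $u=\epsilon w^t$ and a basis vector $b$, we then have

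$$M(b)=m(b)-\epsilon\,w^t_b-\nu A(w^t,b).\tag{2}$$

**The states.** A vector is *in phase $j$ with content $a$* if it has the form

$$\theta v_j+\sqrt{1-\theta^2}\,\sum_k\frac{a_k}{\|a\|}\,e_{j,k},\qquad\theta=\tfrac12+O(\eta).$$

It is *flagged* if $j=1$ and $a_n\ne0$. We call these vectors and $s$ the *running states*. The *halting arc* consists of the vectors $(\cos\alpha)h+(\sin\alpha)q$ with $0\le\alpha\le\arcsin(2/N)$.

In the next two lemmas, $(w^t)$ is the sequence obtained by using the $\ell_2$ attack in every round.

**Lemma 8.** *We have $w^0=s$. As long as no flagged state has occurred among $w^0,\dots,w^t$, the vector $w^{t+1}$ has content $a^t$, with phases $0,1,2,3,1,2,3,\dots$ for $t=0,1,2,\dots$. All these minimizations are regular.*

**Lemma 9.** *After the first flagged state, all minimizations are regular and all iterates lie on the halting arc. The first of them has $m(w)=4+O(\eta)$. They converge to the point $w^*$ of the arc given by $N^2\sin\alpha^*=1+\epsilon$. Whether or not a flagged state occurs, $w^*$ minimizes $\Phi_{\epsilon w^*}$ on the unit ball.*

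## B. Proofs

### B.1. Proof of Proposition 2

The attack $u_1$ takes at most $2d$ values and $u_\infty$ at most $3^d$. Each attack determines the next model. That model is the unique solution of a semialgebraic problem over $\mathbb Q$, so it can be computed exactly by quantifier elimination. Simulate until another player wins or an attack repeats. In the second case the run is periodic from then on, and it converges exactly when the models in the cycle coincide. ∎

### B.2. Proof of Proposition 3

Let $E(w,w')=G(w)+G(w')+\epsilon_2\langle w,w'\rangle$. The update $T(w)$ is the unique minimizer of $E(w,\cdot)$ on the sphere, so $T$ is continuous. Since $E$ is symmetric,

$$E(Tw,T^2w)\le E(w,Tw),$$

with equality only if $T^2w=w$. Hence $E(w^t,w^{t+1})$ decreases to a limit, and every limit point $w$ of the run satisfies $T^2w=w$. Compactness gives the claim. ∎

### B.3. Proof of Theorem 4

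Consider the sequence of Lemmas 8 and 9. By Lemma 6, if $\mathcal U$ does not halt on $\omega$, the sequence consists of unflagged running states. If $\mathcal U$ halts, it reaches a flagged state and then the halting arc.

A running state $w$ has first coordinate $\langle w,h\rangle\in[0,6/N]$ and second coordinate $0$. Thus $\|w\|_\infty\le1/2$. At every unit vector, $\rho_\infty\le\epsilon\sqrt d/(2d)\le\epsilon/2$.

(a) At running states $\rho_1\le3\epsilon/4$, so the $\ell_2$-player wins. On the halting arc $\rho_1\ge1.4\,\epsilon$, so the $\ell_1$-player wins. This proves (a). The attack in Remark 4 has strength $\epsilon_1/\|w\|_1\le\rho_1$, which is also at least $1.4\,\epsilon$ on the arc.

(b) The $\ell_1$ and $\ell_\infty$ balls now lie in the interior of the $\ell_2$ ball, so the $\ell_2$-player always wins. For $w$ in the unit ball, the robust loss is at least $\Phi_{\epsilon w^*}(w)\ge\Phi_{\epsilon w^*}(w^*)$. The last quantity is the robust loss of $w^*$, so $w^*$ is a minimizer.

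If $\mathcal U$ halts, Lemma 9 gives $w^t\to w^*$. Otherwise the coefficient of $v_1$ is $0$ infinitely often and close to $1/2$ infinitely often, so there is no limit. In that case $\langle w^t,w^*\rangle\le6/N$ for all $t$, which gives $\|w^t-w^*\|>1$. ∎

### B.4. Proof of Theorem 5

Let $w$ be a running state or the first iterate on the halting arc. Then $m(w)\le5$, while $\rho_p\ge N/(2d)>4$ for every $p$. So the hinge of the point $z$ is strictly active under all three attacks.

The contribution of the other points to $g_p$ is bounded independently of $\Pi$, $w$ and $\omega$. We can therefore choose $\Pi$ so that

$$\big\|g_p/\Pi-(u_p-z)\big\|\le1/N .$$

We have $z=N^2q+z'$ with $\|z'\|=O(1)$, and $\|u_p\|=O(N)$. Hence $\|g_p\|/\Pi=N^2+O(N)$ and $\hat\epsilon_p/\epsilon_p=1+O(1/N)$. By the gaps between strengths in B.3(a), the winner at $w$ is unchanged.

If $w$ is a running state, its second coordinate is zero, so every $u_p$ is orthogonal to $q$. Therefore

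$$\|g_p/\Pi\|^2=\|z\|^2+\|u_p\|^2+O(N).$$

Since $\|u_1\|=3\epsilon/2$, $\|u_2\|=\epsilon$ and $\|u_\infty\|\le\epsilon/2$, the median is $\|g_2\|$. Thus $\hat\epsilon_2=\epsilon$ exactly. By induction, the run agrees with plain MAX up to its first iterate on the halting arc, if there is one, and there the $\ell_1$-player wins. ∎

### B.5. Proof of Lemma 6

We follow [12]. Realize $\mathcal U$ as a machine with two binary stacks and input on the first stack. Arrange that, on halting, it visits a designated state once and then idles.

Encode each stack, read from the top, by its value $\kappa$. Let $\chi(x)=x^+-(x-1)^+$. Then $\chi(4\kappa)$ indicates a nonempty stack, and $\chi(4\kappa-2)$ is its top bit. Pushing a bit $b$ gives $(\kappa+2b+1)/4$, and popping it gives $4\kappa-2b-1$. For $x\in[0,1]$ and a bit $b$, we have $bx=(x+b-1)^+$. This implements Boolean operations and the selection of a stack operation.

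One step of the machine is therefore a composition of finitely many maps $a\mapsto(W'a)^+$ with rational matrices $W'$. It acts on the vector made of the constant $1$, the indicator of the control state, and the two stack values. Every layer carries the constant $1$ and is uniformly bounded.

Arrange the layers in a block-cyclic matrix, so that exactly one block is nonzero at each time. Append a last coordinate that adds to itself the indicator of the designated state in the first block. This gives $W$. The initial configuration is linear in $(1,\kappa(\omega))$, which gives $V$. ∎

### B.6. Proof of Lemma 7

Write $D(w)=1-M(w)$. Choose $\Lambda$ strictly larger than the Lipschitz constant of $\psi+cD$ for all $0<c\le C$ and $\|u\|\le C$.

Hoffman's bound [15] states that the distance to a nonempty polyhedron is at most a constant times the total violation of its defining inequalities. After rescaling, we may therefore write $\mathcal C=\{w:\langle n_l,w\rangle\le0\text{ for all }l\}$ with rational $n_l$ and

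$$\sum_l\langle n_l,w\rangle^+\ge\Lambda\operatorname{dist}(w,\mathcal C).$$

Write $\tilde\psi(w)=\psi(w)+\sum_l\langle n_l,w\rangle^+=\sum_{k=1}^K\langle\xi_k,w\rangle^+$, and put $\beta=1/(CK)$. The dataset consists of $z$ with weight $\Pi$ and the points $z-\xi_k/\beta$ with weight $\beta$ each. Then

$$\Phi_u(w)=\Pi\,D(w)^++\sum_{k=1}^K\big(\beta D(w)+\langle\xi_k,w\rangle\big)^+ .$$

This is at least $\tilde\psi+CD$ when $D\ge0$, and at least $\tilde\psi+D/C$ when $D\le0$. Hence $\Phi_u\ge\tilde\psi+cD$, with equality exactly when $D=0$.

Let $\|w\|\le1$ and let $\bar w$ be its projection onto the cone $\mathcal C$, so that $\|\bar w\|\le1$. By (1),

$$\Phi_u(w)\ \ge\ \tilde\psi(w)+cD(w)\ \ge\ \psi(\bar w)+cD(\bar w)\ \ge\ c-\lambda\langle w',\bar w\rangle\ \ge\ c-\lambda .$$

All four inequalities are equalities at $w'$. Conversely, equality in the first two forces $D(w)=0$ and $w=\bar w$. If $\lambda>0$, equality in the last forces $w=w'$. If $\lambda=0$, equality in the third makes $w$ a multiple of $w'$, and then $D(w)=0$ gives $w=w'$. ∎

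### B.7. Proof of Lemma 8

The constraints $0\le w_{e_{j,k}}\le3w_{v_j}$ have the following consequence for small $\eta$.

> $(*)$ Suppose a linear function is at least $1/5$ at $v_j$ and at least $-O(\eta)$ at each $e_{j,k}$. Then these basis vectors together contribute a nonnegative amount to its value at any $w\in\mathcal C$. The amount is positive unless all their coefficients vanish.

Note also that $\psi\ge f$ on $\mathcal C$, with equality when $w_h=w_q=0$.

**Natural training.** Take $u=0$, $w'=s$, $c=1/4$ and $\lambda=0$. The function $f-m/4$ vanishes at $s$. It is at least $1/2$ at $v_0,\dots,v_3,h,q$, and at least $-\eta$ at the register vectors. By $(*)$ and Lemma 7, $w^0=s$.

**The attacked margins.** Let $w^t$ be $s$ or an unflagged state in phase $i$, and let $j$ be the next phase. Equation (2) gives the following values up to $O(\eta)$. A dash denotes a value below $-N/3$.

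| $w^t$ | $M(s)$ | $M(v_0)$ | $M(v_1)$ | $M(v_2)$ | $M(v_3)$ | $j$ | $f(v_j)/M(v_j)$ |
|---|---|---|---|---|---|---|---|
| $s$ | – | $2$ | $-1$ | $-4$ | $-4$ | $0$ | $5/2$ |
| phase 0 | $-1/2$ | – | $2$ | $-1$ | $-1$ | $1$ | $3/2$ |
| phase 1 | $-2$ | $2$ | – | $2$ | $-1$ | $2$ | $2$ |
| phase 2 | $-2$ | $2$ | $5$ | – | $2$ | $3$ | $1/2$ |
| phase 3 | $-2$ | $2$ | $2$ | $2$ | – | $1$ | $3/2$ |

In every row, $M(h)<0$, $M(q)=N^2$, and $M\le O(\eta)$ at every register vector.

Put $y_k=M(e_{j,k})^+$. If $w^t=s$, then exactly

$$y=\Big(\frac{\eta}{4N},\ \eta(\nu-1)\Big)=\frac{\eta}{4N}\,a^0 .$$

This is the step at which the budget loads the input.

Otherwise let $x$ be the vector of register coefficients of $w^t$. Then $M(e_{j,k})=\nu\eta\,(W_ix)_k$, except for an additional negative term when $i=0$ and $k=n$. That term does not affect $y$, because the last row of $V$ is zero. So $y=\nu\eta\,(W_ix)^+$ exactly. In all cases $y$ is a positive multiple of $a^t$, and $0<\|y\|=O(\eta)$.

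**The candidate.** By the intermediate value theorem, there is $\theta'=1/M(v_j)+O(\eta)$ such that

$$M(v_j)\,\theta'+\|y\|\sqrt{1-\theta'^2}=1 .$$

Put $\tau=\|y\|/\sqrt{1-\theta'^2}$ and $w'=\theta'v_j+\tau^{-1}\sum_ky_ke_{j,k}$. The form $A$ vanishes on the span of $v_j$ and register $j$, so $\|w'\|=1$. Also $M(w')=1$. Finally $w'\in\mathcal C$, since its register coefficients are at most $1\le3\theta'$.

The errors in $\theta'$ do not accumulate over time. For $j=0,2,3$, the value $M(v_j)$ is exactly $5-3\nu$, $2$, $2$, respectively. Only for $j=1$ does it depend on the previous clock coefficient, and that coefficient comes from phase 0 or 3. Hence $\theta'=1/2+O(\eta)$ uniformly in $t$.

**The certificate.** Put

$$c=\frac{f(v_j)}{M(v_j)-\tau\theta'},\qquad\lambda=c\tau,\qquad r=f-cM+\lambda\langle w',\cdot\rangle .$$

Then $c$ equals the last column of the table up to $O(\eta)$, and $0<\lambda=O(\eta)$. We evaluate $r$ on the basis.

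- $r(v_j)=0$ by the choice of $c$.
- $r(e_{j,k})=c\,\big(y_k-M(e_{j,k})\big)\ge0$, with equality whenever $y_k>0$.
- By the two tables, $r\ge1/4-O(\eta)$ at $s$, $h$, $q$ and every other clock vector.
- $r\ge-O(\eta)$ at the remaining register vectors.

By $(*)$, $r\ge0$ on $\mathcal C$. Moreover $r(w')=0$ and $\psi(w')=f(w')$. So (1) holds, and Lemma 7 gives $w^{t+1}=w'$. ∎

### B.8. Proof of Lemma 9

Write $M(h)=-H$ and $M(q)=L$. We treat two cases together.

*Case 1: $w^t$ is the first flagged state.* By Lemma 6, its coefficient of $e_{1,n}$ is at least $0.8/B$. Compared with the phase 1 row of the table, this lowers $M(v_0)$ and $M(v_2)$ by more than $6$. Here $H=3+O(\eta)$ and $L=N^2$.

*Case 2: $w^t$ is any point of the halting arc, with angle $\alpha$.* Then $M\le5-6\cos\alpha$ at $s$ and at each $v_j$. Here $H=\epsilon\cos\alpha$ and $L=N^2-\epsilon\sin\alpha=N^2-O(1)$.

In both cases $M\le-1/2$ at $s,v_0,\dots,v_3$, and $M\le O(\eta)$ at the register vectors. Applying $(*)$ to $-M$ gives

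$$M(w)\le Lw_q-Hw_h\qquad\text{on }\mathcal C.\tag{3}$$

**The candidate.** By the intermediate value theorem, the arc contains a point $w'$ whose angle $\alpha'$ satisfies $L\sin\alpha'-H\cos\alpha'=1$. This says that $M(w')=1$. Since $A(h,\cdot)\ge0$ on $\mathcal C$,

$$\langle w',w\rangle\ge w_h\cos\alpha'+w_q\sin\alpha'\qquad\text{on }\mathcal C.\tag{4}$$

In Case 1, $N^2\sin\alpha'=4+O(\eta)$, which is the stated value of $m(w')$. The second term of $\psi$ is then active at $w'$ and the third is not. In Case 2,

$$N^2\sin\alpha'=1+\epsilon\cos(\alpha'-\alpha)\ge N+1-O(1/N),\tag{5}$$

so both terms are active. Hence

$$\psi(w)\ge PN^2w_q-Qw_h\qquad\text{on }\mathcal C,\tag{6}$$

where $(P,Q)=(33,104)$ in Case 1 and $(P,Q)=\big(33+N^2,\ 104+N^2(N+\tfrac12)\big)$ in Case 2. Inequalities (3), (4) and (6) are equalities at $w'$.

**The certificate.** Solve $cL-\lambda\sin\alpha'=PN^2$ and $cH+\lambda\cos\alpha'=Q$. This gives

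$$c=\frac{PN^2\cos\alpha'+Q\sin\alpha'}{L\cos\alpha'+H\sin\alpha'},\qquad\lambda=\frac{QL-PN^2H}{L\cos\alpha'+H\sin\alpha'} .$$

We have $c=P\,(1+O(N^{-2}))\in(1/C,C)$. Also, $\lambda>0$ is equivalent to $Q/P>N^2H/L$.

- In Case 1 this reads $104/33>3+O(\eta)$, which holds for small $\eta$.
- In Case 2 the left side is $N+\frac12-O(1/N)$, and the right side is at most $N+\frac14+O(1/N)$.

Combining (3), (4) and (6) now gives (1). By Lemma 7, the step is regular and $w^{t+1}=w'$. When $\alpha=\alpha^*$, the choice $\alpha'=\alpha^*$ satisfies the equation in (5). This proves the last claim of the lemma.

**Convergence.** Let $\alpha_t$ be the angles of the iterates on the arc, and put $\delta_t=\alpha^*-\alpha_t$. By Case 1 and (5), $0\le\delta_t\le1$. Again by (5),

$$\tfrac12N^2\delta_{t+1}\le N^2(\sin\alpha^*-\sin\alpha_{t+1})=\epsilon\big(1-\cos(\delta_{t+1}-\delta_t)\big)\le N\max(\delta_t,\delta_{t+1}).$$

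For $N>2$ this forces $\delta_{t+1}\le2\delta_t/N$. Hence $w^t\to w^*$. ∎
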